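# A Generalized Cross Validation Filter for All Regularization Parameters at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized cross validation (GCV) selects a regularization parameter $\gamma$ by minimizing a score. For state space models, the GCV filter of Bottegal and Pillonetto updates this score at constant cost per sample, but only at a value of $\gamma$ fixed in advance. Minimizing it to relative accuracy $\varepsilon$ over a fixed grid takes on the order of $\varepsilon^{-1/2}$ filters in the worst case. We show that $O(\log(1/\varepsilon))$ filters propagate the entire GCV curve on a given interval with relative error $\varepsilon$. The bound holds for every time-varying model, every data sequence and all times. We also show that the memory used is asymptotically optimal, including the constant. For models of order $n$, the least dimension of a continuous recursion that tracks an $\varepsilon$-minimizer is $(1+o(1))(n+1)\rho^{-1}\log(1/\varepsilon)$, where $\rho$ is an explicit function of the interval.

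## 1 Introduction

Consider the linear state space model

$$x_{k+1}=A_kx_k+\omega_k,\qquad y_k=C_kx_k+e_k .$$

The variance $\gamma$ assigned to $e_k$ acts as a regularization parameter for the Kalman smoother [3], and it usually has to be learned from the data. GCV [10, 13] does this by minimizing

$$\mathrm{GCV}_t(\gamma)=\frac{t\,S_t(\gamma)}{(t-\delta_t(\gamma))^2}.$$

Here $S_t$ is the residual sum of squares of the smoother based on $t$ samples, and $\delta_t$ is the trace of its influence matrix.

Off-line algorithms evaluate one score in $O(t)$ operations [4, 14]; see [15] for recent linear-time methods for the underlying matrices. Bottegal and Pillonetto [9] proved that the score can be updated in $O(1)$ operations per sample, by differentiating the Kalman recursions in $\gamma$. Their filter follows a single point of the curve $\mathrm{GCV}_t(\cdot)$, so they estimate $\gamma$ by taking the best member of a bank of filters. Other on-line schemes adjust hyperparameters by incremental updates [16, 18]. To our knowledge, none of these methods gives a guarantee for the global GCV minimum over a continuum, and the memory needed for that task has not been determined.

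This paper settles both questions. Let $\gamma$ range over $[a,b]$ and put $\kappa=b/a$.

* A bank of $N$ GCV filters, each with two extra running sums, determines the whole curve. The result is exact at the $N$ values used by the bank, which recovers the theorem of [9]. Elsewhere its relative error is exponentially small in $N$, independently of the time, the model and the data (Theorem 1).
* To leading order, no continuous recursion can reach the same accuracy with less memory, even if it only has to return a near-minimizer (Theorem 2).
* The result is limited in two unavoidable ways. The exact curve has no finite-dimensional continuous filter, and the guarantee fails if $\gamma$ is replaced by a general variance parameter (Propositions 3 and 4).

Approximation in $\gamma$ has been studied off-line. Ameli and Shadden [2] interpolate traces and log-determinants heuristically, with an application to GCV. Wang and Pilanci [20] approximate ridge regression paths. Our upper bound builds on rational interpolation of Markov functions [5, 6], Zolotarev's extremal functions [1, 7, 19] and rational Chebyshev functions [8]. The use of the Borsuk–Ulam theorem against continuous encoders comes from [11], and Blaschke products were used for widths of analytic classes in [12].

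Section 2 presents the filter. Section 3 treats its asymptotic behavior and its optimality. Section 4 compares it with grid search, and Section 5 concludes. The proofs are in the Appendix.

## 2 The GCV curve filter

### 2.1 State space model

A *model of order $n$* is

$$
\begin{aligned}
&x_{k+1}=A_kx_k+\omega_k,\qquad y_k=C_kx_k+e_k,\qquad k=1,2,\dots,\\
&x_1\sim(\mu,P_0),\qquad \omega_k\sim(0,Q_k),\qquad e_k\sim(0,\gamma),
\end{aligned}\tag{1}
$$

with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R$. The pairs give means and covariances, and $x_1$ and all the noises are mutually uncorrelated. Only the variance of $e_k$ depends on $\gamma$. The model serves to define the smoother; the observed data may be any real sequence.

Let $Y_t$ collect the first $t$ outputs minus their prior means. Let $\Omega_t$ be the covariance of the noiseless outputs $C_1x_1,\dots,C_tx_t$, and put $V_t=\Omega_t+\gamma I$. With primes denoting derivatives in $\gamma$, define

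$$
\begin{aligned}
f_t&=Y_t^TV_t^{-1}Y_t,& U_t&=-f_t'=\|V_t^{-1}Y_t\|^2,\\
L_t&=\log\det V_t,& T_t&=L_t'=\operatorname{Tr}V_t^{-1}.
\end{aligned}
$$

The residual vector is $\gamma V_t^{-1}Y_t$, and $t-\delta_t=\gamma T_t$. Hence

$$\mathrm{GCV}_t=t\,U_t/T_t^2. \tag{2}$$

### 2.2 The filter

Fix $0<a<b$. Let $\mathbf K$ and $\mathbf K_c$ be the complete elliptic integrals of the first kind with moduli $\sqrt{1-1/\kappa}$ and $1/\sqrt\kappa$. Put

$$\rho=\rho(\kappa)=\frac{\pi\mathbf K_c}{\mathbf K}\ \ge\ \frac{\pi^2}{\log(16\kappa)} .$$

The inequality [7, Section 3] is asymptotically an equality as $\kappa\to\infty$. We use the Zolotarev nodes

$$\gamma_j=b\,\operatorname{dn}^2\!\Big(\frac{(2j-1)\mathbf K}{2N}\Big),\qquad j=1,\dots,N, \tag{3}$$

where the Jacobi function $\operatorname{dn}$ has modulus $\sqrt{1-1/\kappa}$. The following recursion is run once for each $\gamma=\gamma_j$.

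*Initialization*

$$\hat x_1=\mu,\quad \hat\zeta_1=0,\quad P_1=P_0,\quad\Sigma_1=0,\quad f_0=U_0=L_0=T_0=0 .$$

*Update*

$$
\begin{aligned}
\nu_k&=y_k-C_k\hat x_k,\qquad r_k=C_kP_kC_k^T+\gamma,\qquad r_k'=C_k\Sigma_kC_k^T+1,\\
K_k&=A_kP_kC_k^T/r_k,\qquad G_k=(A_k\Sigma_kC_k^T-K_kr_k')/r_k,\\
\hat x_{k+1}&=A_k\hat x_k+K_k\nu_k,\\
\hat\zeta_{k+1}&=(A_k-K_kC_k)\hat\zeta_k+G_k\nu_k,\\
P_{k+1}&=(A_k-K_kC_k)P_k(A_k-K_kC_k)^T+\gamma K_kK_k^T+Q_k,\\
\Sigma_{k+1}&=(A_k-K_kC_k)\Sigma_k(A_k-K_kC_k)^T+K_kK_k^T,\\
U_k&=U_{k-1}+r_k'\nu_k^2/r_k^2+2\nu_kC_k\hat\zeta_k/r_k,\qquad T_k=T_{k-1}+r_k'/r_k,\\
f_k&=f_{k-1}+\nu_k^2/r_k,\qquad L_k=L_{k-1}+\log r_k .
\end{aligned}\tag{4}
$$

Without the last line, (4) is the filter of [9], with a misprint in $G_k$ in the arXiv version corrected. With it, the bank holds the values and first derivatives of $f_t$, $L_t$ and $\hat x_{t+1}$ at all nodes.

*Read-out at any $\gamma\in[a,b]$*

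Let $\gamma_*$ be a node nearest to $\gamma$ on the logarithmic scale. Let $\sigma_1,\dots,\sigma_{2N-1}$ list $\sqrt{\gamma_*}$ once and every other $\sqrt{\gamma_j}$ twice. Put

$$R(\gamma)=\frac12\prod_i(\sqrt\gamma+\sigma_i)^2+\frac12\prod_i(\sqrt\gamma-\sigma_i)^2 .$$

This is a polynomial in $\gamma$ of degree $2N-1$, positive for $\gamma>0$. For a function $F$, define $\widetilde F=p/R$, where $p$ is the polynomial of degree at most $2N-1$ that matches $RF$ and $(RF)'$ at the nodes. The filter returns

$$U_t^\circ=-(\widetilde{f_t})',\qquad T_t^\circ=(\widetilde{L_t})',\qquad \mathrm{GCV}^\circ_t=\frac{t\,U^\circ_t}{(T^\circ_t)^2},\qquad x^\circ_{t+1}=\widetilde{\hat x_{t+1}}, \tag{5}$$

where $\gamma_*$ is held fixed in the differentiation.

An update costs $O(Nn^3)$ operations, as for a bank of $N$ GCV filters. The interpolation weights depend only on $\gamma$ and the nodes. They take $O(N^2)$ operations to compute, after which a score costs $O(N)$.

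**Theorem 1.** *Let*

$$\theta_N=64N^2\,\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,\exp\Big(\frac{\mathbf K}{N}-2\rho N\Big).$$

*For every model (1), every data sequence, every $t\ge1$ and every $\gamma\in[a,b]$,*

$$|U_t^\circ-U_t|\le\theta_NU_t,\qquad |T_t^\circ-T_t|\le\theta_NT_t, \tag{6}$$

$$|w^T(x^\circ_{t+1}-\hat x_{t+1})|\le\theta_N\,(w^TP_{t+1}w)^{1/2}f_t^{1/2}\qquad\text{for all }w\in\mathbb R^n. \tag{7}$$

*All three errors vanish at the nodes. If $\theta_N\le1/20$, then*

$$|\mathrm{GCV}^\circ_t-\mathrm{GCV}_t|\le4\theta_N\,\mathrm{GCV}_t\quad\text{on }[a,b],$$

*and any minimizer $\hat\gamma_t$ of $\mathrm{GCV}_t^\circ$ satisfies*

$$\mathrm{GCV}_t(\hat\gamma_t)\le(1+8\theta_N)\min_{[a,b]}\mathrm{GCV}_t. \tag{8}$$

The minimization in (8) runs over the $N$ closed subintervals on which $\gamma_*$ is constant. On each, $\mathrm{GCV}^\circ_t$ is rational of degree $O(N)$. It therefore reduces to polynomial root finding of a size independent of $t$ and $n$. By (7), the state prediction at the selected parameter is also available without revisiting the data.

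## 3 Asymptotic behavior and minimal dimension

### 3.1 Asymptotic behavior

Theorem 1 needs no stability assumption. Suppose in addition that the model is time-invariant, stabilizable and detectable. Then $P_k$ and $\Sigma_k$ converge for each $\gamma$ [9, Proposition 1], and hence so do $L_t/t$ and $T_t/t$.

The read-out weights do not depend on $t$, so (6) passes to the limit. Thus $N$ algebraic Riccati equations and $N$ Lyapunov equations determine the asymptotic smoothing ratio $\lim\delta_t/t$ on all of $[a,b]$, with relative error at most $\theta_N$ in $1-\lim\delta_t/t$.

### 3.2 The minimal dimension of an on-line GCV tuner

A *tuner of dimension $d$* for a given model is a recursion

$$\xi_t=\Psi_t(\xi_{t-1},y_t)\in\mathbb R^d,\qquad \hat\gamma_t=\Gamma_t(\xi_t)\in[a,b], \tag{9}$$

with $\xi_0$ fixed, $\Psi_t$ continuous and $\Gamma_t$ arbitrary. The maps may depend on the whole model and may be arbitrarily expensive to evaluate. Only data-dependent quantities are counted, as when one says that the Kalman filter has dimension $n$. Continuity rules out encoding the whole history in the digits of one real number.

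A tuner is *$\varepsilon$-accurate* if $\mathrm{GCV}_t(\hat\gamma_t)\le(1+\varepsilon)\min_{[a,b]}\mathrm{GCV}_t$ for all $t$ and all data. Let $d(n,\kappa,\varepsilon)$ be the least $d$ such that every model of order $n$ has an $\varepsilon$-accurate tuner of dimension $d$. By scaling, it depends on $[a,b]$ only through $\kappa$.

The filter of Section 2 stores $(\hat x,\hat\zeta,f,U)$ at each node, so its dimension is $2N(n+1)$.

**Theorem 2.** *For all $n\ge1$ and $m\ge2$ there is a model of order $n$ for which every $\varepsilon$-accurate tuner of dimension $d\le(n+1)(m-2)$ has*

$$\varepsilon\ge\frac{e^{-\rho(m-1)}}{4m^2}. \tag{10}$$

*Consequently, for $\kappa\ge4$ and $0<\varepsilon\le1/4$,*

$$d(n,\kappa,\varepsilon)=\frac{n+1}{\rho(\kappa)}\Big(\log\frac1\varepsilon+O\Big(\log\log\frac\kappa\varepsilon\Big)\Big), \tag{11}$$

*with an absolute implied constant. The filter (3)–(5) attains (11).*

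To leading order, tracking one near-minimizer therefore takes as much memory as tracking the whole curve.

### 3.3 Two obstructions

The error in Theorem 1 cannot be removed, even for the simplest spline model.

**Proposition 3.** *Take $n=1$, $A_k=C_k=1$, $\mu=0$ and $P_0=Q_k=q>0$. Suppose that the state $\xi_t\in\mathbb R^d$ of a recursion (9) determines $\mathrm{GCV}_t$ on $[a,b]$ with relative error at most $\varepsilon$, for all $t$ and all data. Then*

$$\varepsilon\ge\frac{2e^{-\rho_qd}}{5(d+1)},\qquad \rho_q=\rho\Big(\frac{4b+q}{4a+q}\Big).$$

Next, fix $\gamma$ and let the unknown be another variance $\alpha\in[a,b]$. Tuners for $\alpha$ and their accuracy are defined in the same way.

**Proposition 4.** *For every $d$ and every $\varepsilon<\infty$, there is a model of order $2$, with $P_0$ and $Q_k$ affine in $\alpha$, that has no $\varepsilon$-accurate tuner of dimension $d$ for $\alpha$.*

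## 4 Example: comparison with grid search

Fix any grid of $N$ points in $[a,b]$. Some $g\in[a,b]$ has logarithmic distance at least $(\log\kappa)/(2N)$ from all of them. Take $\Omega_2=\operatorname{diag}(0,g)$ and $Y_2=(1,\sqrt2)^T$. Then (2) gives

$$\mathrm{GCV}_2(\gamma)=\frac43\Big(1+\frac{(g-\gamma)^2}{2(g+2\gamma)^2}\Big).$$

The best grid score thus exceeds the minimum by a relative amount of at least $\frac18\tanh^2\frac{\log\kappa}{4N}$. For small $\varepsilon$, grid search needs at least a constant times $\varepsilon^{-1/2}\log\kappa$ filters.

The first two experiments of [9] use $[a,b]=[10^{-2},10^4]$, for which $\mathbf K\approx8.294$ and $\rho\approx0.595$. The table evaluates the two bounds on the worst-case relative excess.

| Number of filters | Grid search, at least | Curve filter, at most |
|---|---|---|
| 20 | $3.6\cdot10^{-3}$ | $1.5\cdot10^{-5}$ |
| 30 | $1.6\cdot10^{-3}$ | $2.0\cdot10^{-10}$ |
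| 40 | $9.2\cdot10^{-4}$ | $2.2\cdot10^{-15}$ |

A grid of 100 points, the size used in [9], has worst-case excess above $1.4\cdot10^{-4}$. The curve filter does better with 20 nodes.

## 5 Conclusions

The constant update cost of the GCV filter extends from one value of the regularization parameter to a whole interval. The required memory is logarithmic in the accuracy, and (11) gives its leading constant.

All statements assume exact arithmetic; we have not analyzed rounding errors. Optimality refers to dimension in the worst case over models of order $n$. Particular models may need less, and we claim no lower bound on operation counts.

## 6 Appendix

### 6.1 Derivation of the filter and of its error

The innovations decomposition gives $f_t=\sum_k\nu_k^2/r_k$ and $L_t=\sum_k\log r_k$. As in [9], differentiating these sums and the Kalman recursions yields (4), with $\hat\zeta_k=\hat x_k'$, $\Sigma_k=P_k'$ and $G_k=K_k'$. The term $G_k$ is absent from $\Sigma_{k+1}$ because the expression for $P_{k+1}$ is stationary in the gain.

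The read-out is exact at the nodes by construction. To bound its error elsewhere, put

$$\psi(\gamma)=\frac{\prod_i(\gamma-\sigma_i^2)}{R(\gamma)},\qquad z=\tfrac12\log\frac{\gamma}{\gamma_*},\qquad \theta(\gamma)=|\psi|+(e^{2|z|}-1)\,|\gamma\psi'| .$$

**Lemma 5.** *For any distinct positive nodes and any $\gamma>0$, (6) holds with $\theta(\gamma)$ in place of $\theta_N$, and (7) holds with $|\psi|\sinh|z|$ in place of $\theta_N$.*

**Proof.** The map $F\mapsto\widetilde F$ is linear. It reproduces constants, since $\deg R=2N-1$.

For $\lambda\ge0$ let $F_\lambda(\gamma)=1/(\lambda+\gamma)$. Then $RF_\lambda$ is the sum of $R(-\lambda)F_\lambda$ and a polynomial of degree $2N-2$. The Hermite interpolation remainder of $F_\lambda$ is $F_\lambda(\gamma)W(\gamma)/W(-\lambda)$, where

$$W(\gamma)=\prod_j(\gamma-\gamma_j)^2=(\gamma-\gamma_*)\prod_i(\gamma-\sigma_i^2).$$

It follows that

$$F_\lambda(\gamma)-\widetilde{F_\lambda}(\gamma)=c(\lambda)\,\psi(\gamma)\,\big(F_\lambda(\gamma)-F_\lambda(\gamma_*)\big),\qquad c(\lambda)=\frac{R(-\lambda)}{\prod_i(-\lambda-\sigma_i^2)}. \tag{12}$$

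Both products defining $R(-\lambda)$ have modulus $\prod_i(\lambda+\sigma_i^2)$, so $|c(\lambda)|\le1$. Also,

$$\left|\frac{F_\lambda(\gamma)-F_\lambda(\gamma_*)}{F_\lambda'(\gamma)}\right|=|\gamma-\gamma_*|\,\frac{\lambda+\gamma}{\lambda+\gamma_*}\le\gamma\,(e^{2|z|}-1).$$

Write $\mathcal EF=F'(\gamma)-(\widetilde F)'(\gamma)$. Differentiating (12) gives

$$|\mathcal EF_\lambda|\le\frac{\theta(\gamma)}{(\lambda+\gamma)^2}\qquad\text{for all }\lambda\ge0. \tag{13}$$

Let $\lambda_i\ge0$ be the eigenvalues of $\Omega_t$. The function $f_t$ is a nonnegative combination of the $F_{\lambda_i}$, so (13) gives the bound for $U_t$.

For $T_t$, use

$$\log(\lambda_i+\gamma)=\log(\lambda_i+\gamma_*)+\int_{\lambda_i}^\infty\big(F_\lambda(\gamma_*)-F_\lambda(\gamma)\big)\,d\lambda .$$

The functional $\mathcal E$ is a finite combination of values and first derivatives, and it annihilates constants. It can therefore be applied under the integral, which gives

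$$|\mathcal EL_t|\le\theta(\gamma)\sum_i\int_{\lambda_i}^\infty\frac{d\lambda}{(\lambda+\gamma)^2}=\theta(\gamma)\,T_t .$$

For the state, drop the index $t$ from $\Omega_t,V_t,Y_t$. Let $h$ be a coefficient vector of the linear regression of $w^Tx_{t+1}$ on the first $t$ noiseless outputs. Then $w^T\hat x_{t+1}$ is a constant plus $h^T\Omega V^{-1}Y$, and

$$w^TP_{t+1}w\ge h^T(\Omega-\Omega V^{-1}\Omega)h=\gamma\,h^T\Omega V^{-1}h .$$

By (12),

$$w^T(\hat x_{t+1}-x_{t+1}^\circ)=\psi(\gamma)(\gamma_*-\gamma)\,h^T\Omega\,c(\Omega)(\Omega+\gamma_*I)^{-1}V^{-1}Y .$$

All these matrices commute, and $\|\Omega^{1/2}(\Omega+\gamma_*I)^{-1}\|\le1/(2\sqrt{\gamma_*})$. The Cauchy–Schwarz inequality gives (7) with the factor $|\psi|\,|\gamma-\gamma_*|/(2\sqrt{\gamma\gamma_*})=|\psi|\sinh|z|$. ∎

### 6.2 Proof of Theorem 1

Write $s_-=\sqrt a$, $s_+=\sqrt b$ and $s_j=\sqrt{\gamma_j}$ for the nodes (3). Put

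$$D(s)=\prod_{j=1}^N\frac{s-s_j}{s+s_j},\qquad \eta=\max_{[s_-,s_+]}|D| .$$

We use two known facts.

* **(Z1)** $D$ takes the values $\pm\eta$ alternately at $N+1$ points of $[s_-,s_+]$, and $\eta\le2e^{-\rho N}$.
* **(Z2)** Any product of $\ell$ factors of the form $(s-\sigma)/(s+\sigma)$, $\sigma>0$, has maximum modulus at least $e^{-\rho\ell}$ on $[s_-,s_+]$.

Here $D$ is Zolotarev's extremal function [1, 19], and $\eta^2$ is the Zolotarev number of the intervals $\pm[s_-,s_+]$. The upper bound is [7, Corollary 3.2]. The lower bound follows from Gončar's inequality [7, (3.1)].

**Lemma 6.** *On $[s_-,s_+]$ we have $|s\,dD/ds|\le c_N\eta$, where $c_N=N^2\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.*

**Proof.** Put

$$y=\frac{s-s_-}{s_+-s},\qquad y_j=\frac{s_j+s_-}{s_j+s_+},\qquad \vartheta_j=2\arctan\sqrt{y/y_j},\qquad\vartheta=\sum_j\vartheta_j .$$

Since $e^{\mathrm i\vartheta_j}=(\sqrt{y_j}+\mathrm i\sqrt y)^2/(y+y_j)$, the function $\cos\vartheta$ has the form $p(s)/\prod_j(s+s_j)$ with $\deg p\le N$. As $\vartheta$ increases from $0$ to $N\pi$, this function alternates between $\pm1$ at $N+1$ points.

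We claim that $D/\eta=\pm\cos\vartheta$. Choose signs so that each function equals $1$ at its last alternation point, and call the numerators $p_1,p_2$. The coefficient of $s^N$ in $p_1-p_2$ is its divided difference at the alternation points of the first function. Every term of that divided difference is nonnegative. Exchanging the two functions shows that the coefficient is also nonpositive. So all $N+1$ terms vanish, and $p_1=p_2$.

Let a dot denote $d/ds$. In the interior of the interval, $\dot\vartheta_j=(\dot y/2y)\sin\vartheta_j$, with a factor independent of $j$. By Cauchy–Schwarz,

$$\frac{|\dot D|}{\eta}\le\Big(\sum_j\sin\vartheta_j\Big)\Big(\sum_j\dot\vartheta_j\Big)\le N\sum_j\dot\vartheta_j\sin\vartheta_j=N\sum_j\frac{2(s_j+s_-)(s_j+s_+)}{(s_+-s_-)(s+s_j)^2}.$$

Now use $s/(s+s_j)^2\le1/(4s_j)$ and $(s_j+s_-)(s_j+s_+)\le2s_j(s_-+s_+)$. ∎

To prove the theorem, take $s=\sqrt\gamma$ with $z\ne0$, and set

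$$B=\tanh(z/2),\qquad E=\prod_i\frac{s-\sigma_i}{s+\sigma_i}=\frac{D^2}{B}.$$

Then $\psi=2E/(1+E^2)$, so $|\psi|\le2|E|$ and $|\gamma\psi'|\le|dE/dz|$.

Lemma 6 says that $|dD/dz|\le c_N\eta$. Since $D$ vanishes at $z=0$, it follows that $D^2\le c_N\eta^2|z|$. Therefore

$$|E|\le c_N\eta^2(2+|z|),\qquad \Big|\frac{dE}{dz}\Big|=\frac1{|B|}\Big|2D\frac{dD}{dz}-\frac{D^2}{\sinh z}\Big|\le\frac{3c_N\eta^2}{|B|}.$$

Using $(e^{2|z|}-1)/|B|=(1+e^{|z|})^2\le4e^{2|z|}$, we obtain

$$\theta(\gamma)\le16\,c_N\eta^2e^{2|z|},\qquad |\psi|\sinh|z|\le4\eta^2\cosh^2(z/2)\le4\eta^2e^{2|z|}.$$

The function $u\mapsto s_+\operatorname{dn}u$ maps $[0,\mathbf K]$ onto $[s_-,s_+]$. Its logarithmic derivative is $-(1-1/\kappa)\operatorname{sn}u\operatorname{cn}u/\operatorname{dn}u$, which has modulus at most $1$. Hence $|z|\le\mathbf K/(2N)$ for the nearest node. By (Z1), both bounds above are at most $\theta_N$, and Lemma 5 gives (6) and (7).

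Finally, (2) and (6) give

$$\frac{1-\theta_N}{(1+\theta_N)^2}\,\mathrm{GCV}_t\le\mathrm{GCV}_t^\circ\le\frac{1+\theta_N}{(1-\theta_N)^2}\,\mathrm{GCV}_t .$$

For $\theta_N\le1/20$, both factors are within $4\theta_N$ of $1$, and the larger divided by the smaller is at most $1+8\theta_N$. ∎

### 6.3 Proof of Theorem 2

Write $\operatorname{osc}$ for the maximum minus the minimum over $[a,b]$. The first lemma finds eigenvalues whose contributions to $U_t$ cannot cancel too closely.

**Lemma 7.** *For each $m\ge2$ there are distinct $\lambda_1,\dots,\lambda_m>0$ with the following property. Put*

$$\varphi_i(\gamma)=\frac{\beta_i}{\lambda_i+\gamma},\qquad\beta_i=\Big(\frac{(\lambda_i+a)(\lambda_i+b)}{b-a}\Big)^{1/2},$$

*so that $\int_a^b\varphi_i^2=1$. Then, for every $v\in\mathbb R^m$, the function $g_v(\gamma)=\int_a^\gamma\sum_iv_i\varphi_i^2$ satisfies*

$$\operatorname{osc}g_v\ge\tfrac25\,e^{-\rho(m-1)}\max_i|v_i| .$$

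**Proof.** Let $b_j(w)=(w-w_j)/(w+w_j)$. Choose Fekete points $w_1,\dots,w_m\in[\kappa^{-1/2},1]$, that is, points maximizing $\prod_{i<j}|b_j(w_i)|$. Each $w_i$ maximizes $\prod_{j\ne i}|b_j|$ on this interval. By (Z2) and scaling, that maximum is at least $e^{-\rho(m-1)}$. After a small perturbation, the points are interior and

$$\prod_{j\ne i}|b_j(w_i)|\ge\tfrac45e^{-\rho(m-1)}\qquad\text{for all }i.$$

Define $\lambda_i>0$ by $w_i^2=(\lambda_i+a)/(\lambda_i+b)$. Under the substitution $w^2=(a-\gamma)/(b-\gamma)$, the interval $[a,b]$ corresponds to the extended imaginary axis, and

$$g_v=\sum_iv_i\,\frac{w^2}{w^2-w_i^2}.$$

Let $\bar g$ be the midpoint of the range of $g_v$ on $[a,b]$. The function $(g_v-\bar g)\prod_jb_j$ is analytic on the closed right half-plane, including infinity. On the imaginary axis its modulus is at most $\frac12\operatorname{osc}g_v$. At $w_i$ it equals $\frac14v_i\prod_{j\ne i}b_j(w_i)$. The maximum principle gives the claim. ∎

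The second lemma realizes an arbitrary spectrum by a model of order $n$. It uses the band Lanczos reduction [17].

**Lemma 8.** *Let $\Lambda$ be a positive definite $\tau\times\tau$ matrix, and let $\mathcal U\subset\mathbb R^\tau$ be a subspace of dimension $n$. There are an orthogonal matrix $O$ whose last $n$ columns span $\mathcal U$, and a zero-mean model of order $n$, such that $\Omega_\tau=O^T\Lambda O$.*

**Proof.** Let $o_{\tau-n+1},\dots,o_\tau$ be an orthonormal basis of $\mathcal U$. For $i=\tau-n,\dots,1$, choose a unit vector $o_i$ orthogonal to $o_{i+1},\dots,o_\tau$ such that $\Lambda^{-1}o_{i+n}\in\operatorname{span}(o_i,\dots,o_\tau)$. Then the entries of $O^T\Lambda^{-1}O$ vanish at distance greater than $n$ from the diagonal.

Cholesky factorization in reverse order gives $O^T\Lambda^{-1}O=M^TM$, with $M$ lower triangular and of the same bandwidth. Define a random vector $Z$ by requiring $MZ$ to be unit white noise. Its covariance is $O^T\Lambda O$. Each $Z_k$ is a linear combination of $Z_{k-1},\dots,Z_{k-n}$ plus a new noise term. Take $x_k=(Z_k,\dots,Z_{k-n+1})^T$, with $Z_j=0$ for $j\le0$, and $C_k=(1,0,\dots,0)$. ∎

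We now prove (10). Take $\lambda_i,\beta_i,\varphi_i$ from Lemma 7, and put

$$\Phi=\sum_i\varphi_i,\qquad \Delta=\frac{4e^{-\rho(m-1)}}{5m^2},\qquad\tau=(n+1)m .$$

*Step 1: the first $\tau$ samples.* Apply Lemma 8 with

$$\Lambda=\operatorname{diag}(\lambda_1I_{n+1},\dots,\lambda_mI_{n+1}),\qquad \mathcal U=\big\{(\beta_i(0,w))_{i=1}^m:\ w\in\mathbb R^n\big\}.$$

Write $u=(u_1,\dots,u_m)$ with $u_i=(u_{i0},\bar u_i)\in\mathbb R\times\mathbb R^n$. Let

$$\mathcal S=\Big\{u:\ \sum_iu_i=0,\quad\sum_i\beta_i^2\bar u_i=0,\quad\max_i\|u_i\|=1\Big\}.$$

This is the unit sphere of a normed space of dimension at least $(n+1)(m-2)+1$, which exceeds $d$.

For $u\in\mathcal S$ and a unit vector $w$, take the data $Y_\tau=O^T\Xi(u,w)$, where the $i$th block of $\Xi$ is

$$\Xi_i(u,w)=\beta_i\Big(\sqrt{2+2u_{i0}-\|\bar u_i\|^2},\ \bar u_i+w\Big).$$

The radicand is at least $(1+u_{i0})^2$. The vector $\Xi(u,0)$ is orthogonal to $\mathcal U$, and $\Xi(u,w)-\Xi(u,0)$ lies in $\mathcal U$. So the first $\tau-n$ samples depend only on $u$, continuously, and the next $n$ depend only on $w$. Moreover,

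$$U_\tau=\sum_i(3+2v_i)\varphi_i^2,\qquad v_i=u_{i0}+w^T\bar u_i ,$$

where $\sum_iv_i=0$ and $|v_i|\le\sqrt2$. Replacing $u$ by $-u$ changes $v$ to $-v$.

*Step 2: a continuation that flattens the curve.* We have

$$\Phi^2-\sum_i\varphi_i^2=\sum_{i\ne j}\beta_i\beta_j\int_0^1\frac{ds}{(s\lambda_i+(1-s)\lambda_j+\gamma)^2}.$$

By Riemann sums, three times this function is a uniform limit on $[a,b]$ of finite sums $\sum_lc_l^2/(q_l+\gamma)^2$ with $q_l>0$. Fix such a sum.

Continue the model with $A_k=0$, so that the later noiseless outputs are uncorrelated and have prescribed variances. Append one output of variance $q_l$ with observed value $c_l$ for each $l$. Then append $\lfloor J\beta_i\rfloor$ outputs of variance $\lambda_i$ with observed value $0$ for each $i$. At the final time $t$,

$$U_t=U_\tau+\sum_l\frac{c_l^2}{(q_l+\gamma)^2},\qquad T_t=J\Phi+O(1)\quad(J\to\infty).$$

Choose the Riemann sum fine enough, and then $J$ large enough. By (2), for all $u,w$ and all $\gamma\in[a,b]$,

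$$\Big|\frac{J^2}{t}\mathrm{GCV}_t-3-2h_v\Big|\le\frac\Delta{32},\qquad h_v=\frac{\sum_iv_i\varphi_i^2}{\Phi^2}. \tag{14}$$

The model is now fixed, independently of the tuner.

*Step 3: two histories with the same state.* The map $u\mapsto\xi_{\tau-n}$ is continuous from $\mathcal S$ to $\mathbb R^d$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm u$. Pick $i$ with $\|u_i\|=1$, and a unit vector $w$ such that $|v_i|=|u_{i0}|+\|\bar u_i\|\ge1$. The data for $(u,w)$ and $(-u,w)$ agree after time $\tau-n$, so the tuner returns the same $\hat\gamma_t$ for both.

We have $g_v'=h_v\Phi^2$ and $g_v(a)=g_v(b)=0$. Hence $h_v$ has a zero, and $|h_v|\le\operatorname{osc}h_v$. Since $\int_a^b\Phi^2\le m^2$,

$$\operatorname{osc}g_v\le\frac12\int_a^b|g_v'|\le\frac{m^2}2\operatorname{osc}h_v .$$

Lemma 7 now gives $\operatorname{osc}h_v\ge\Delta$.

Add the $\varepsilon$-accuracy inequalities for the two data sequences, and use (14) with $h_{-v}=-h_v$:

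$$6-\frac\Delta{16}\le(1+\varepsilon)\Big(6-2\operatorname{osc}h_v+\frac\Delta{16}\Big)\le6-2\Delta+\frac\Delta{16}+6\varepsilon .$$

Thus $\varepsilon\ge5\Delta/16$, which is (10).

*Step 4: proof of (11).* For $\kappa\ge4$, the quantities $\rho$, $\rho\mathbf K=\pi\mathbf K_c$ and $(\sqrt\kappa+1)/(\sqrt\kappa-1)$ are bounded by absolute constants. Put $\ell=\log\log(\kappa/\varepsilon)>1$ and, for a constant $C\ge1$,

$$N=\Big\lceil\frac{\log(1/\varepsilon)+C\ell}{2\rho}\Big\rceil .$$

Then $\mathbf K/N=O(1)$. Since $1/\rho\le\log(16\kappa)/\pi^2$, we also have $\log N\le2\ell+\log C+O(1)$. For a large enough absolute $C$ this gives $8\theta_N\le\varepsilon$. Theorem 1 then yields $d(n,\kappa,\varepsilon)\le2N(n+1)$.

Conversely, apply (10) with $m=\lceil d(n,\kappa,\varepsilon)/(n+1)\rceil+2\le2N+2$. This gives $\rho(m-1)\ge\log(1/\varepsilon)-O(\ell)$. As $d(n,\kappa,\varepsilon)>(n+1)(m-3)$, the lower bound follows. ∎

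### 6.4 Proof of Proposition 3

Let $m=d+1$. Apply Lemma 7 on $[a+q/4,b+q/4]$ and shift the variable back, so that $\varphi_i=\beta_i/(\lambda_i+q/4+\gamma)$ on $[a,b]$.

The matrix $\Omega_t=q[\min(i,j)]$ has eigenvalues

$$\frac{q}{4\sin^2\frac{(2j-1)\pi}{4t+2}},\qquad j=1,\dots,t,$$

which become dense in $[q/4,\infty)$. For large $t$, choose distinct eigenvalues $\lambda_{i,t}\to\lambda_i+q/4$ with unit eigenvectors $o_i$. Put $\varphi_{i,t}=\beta_i/(\lambda_{i,t}+\gamma)$.

For $\|v\|_\infty=1$, the data $Y_t=\sum_i\beta_i\sqrt{1+v_i}\,o_i$ give $U_t=\sum_i(1+v_i)\varphi_{i,t}^2$. By the Borsuk–Ulam theorem, some pair $\pm v$ leads to the same state. One curve then approximates both scores, which forces

$$\Big|\sum_iv_i\varphi_{i,t}^2\Big|\le\varepsilon\sum_i\varphi_{i,t}^2\quad\text{on }[a,b].$$

Let $t\to\infty$ along a subsequence on which $v$ converges, and integrate. The limit satisfies $\operatorname{osc}g_v\le\varepsilon m$, and Lemma 7 gives the claim. ∎

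### 6.5 Proof of Proposition 4

Let $m=d+2$ and $t=m+1$. For $k\le m$, let $p_k,q_k$ be mutually uncorrelated zero-mean variables with variances $k$ and $\alpha$. For a large $J$, put

$$x_k=\big(J(p_k+q_k),\ p_1+\dots+p_k\big)^T,\qquad A_k=\operatorname{diag}(0,1),\qquad C_k=(1,0).$$

Complete the model with $\omega_m=0$ and $C_t=(0,1)$. Its covariances are affine in $\alpha$.

With $\mathcal D=\operatorname{diag}(J,\dots,J,1)$, we have $V_t=\mathcal D\,(V_\infty+O(J^{-2}))\,\mathcal D$. Here $V_\infty$ is the positive definite covariance of $(p_1+q_1,\dots,p_m+q_m,\sum_kp_k+e_t)$. The last row of $V_\infty^{-1}$ is a positive multiple of

$$\Big(-\frac1{1+\alpha},\dots,-\frac m{m+\alpha},\ 1\Big).$$

For the data $(Ju_1,\dots,Ju_m,y)$, formula (2) therefore gives

$$\mathrm{GCV}_t(\alpha)\to t\,(y-h_u(\alpha))^2\quad(J\to\infty),\qquad h_u(\alpha)=\sum_k\frac{k\,u_k}{k+\alpha},$$

uniformly for $\alpha\in[a,b]$ and bounded $u$.

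Restrict $u$ to the unit sphere of the subspace $\{u:\int_a^bh_u=0\}$, which has dimension $d+1$. Each $h_u$ is then nonzero and takes both signs. By compactness, there is one $y>0$ such that every $h_u$ attains both $y$ and $-y$. Use this $y$ as the last observation.

By the Borsuk–Ulam theorem, some pair $\pm u$ gives the same state at time $m$, and hence the same estimate at time $t$. Both limiting scores $t(y\mp h_u)^2$ have minimum zero, while at every $\alpha$ one of them is at least $ty^2$. The convergence is uniform, so for large enough $J$ no tuner of dimension $d$ is $\varepsilon$-accurate. ∎

## References

1. N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. AMS, 1990.
2. S. Ameli and S. C. Shadden. Interpolating log-determinant and trace of the powers of matrix A + tB. arXiv:2009.07385.
3. B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.
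4. C. F. Ansley and R. Kohn. Efficient generalized cross-validation for state space models. *Biometrika* 74, 1987.
5. B. Beckermann, J. Bisch and R. Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. arXiv:2106.05098.
6. B. Beckermann and L. Reichel. Error estimates and evaluation of matrix functions via the Faber transform. *SIAM J. Numer. Anal.* 47, 2009.
7. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017. Numbering as in arXiv:1609.09494.
8. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
9. G. Bottegal and G. Pillonetto. The generalized cross validation filter. arXiv:1706.02495, 2017.
10. P. Craven and G. Wahba. Smoothing noisy data with spline functions. *Numer. Math.* 31, 1979.
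11. R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
12. S. D. Fisher and C. A. Micchelli. The n-width of sets of analytic functions. *Duke Math. J.* 47, 1980.
13. G. H. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* 21, 1979.
14. M. F. Hutchinson and F. R. de Hoog. Smoothing noisy data with spline functions. *Numer. Math.* 47, 1985.
15. M. Paltorp, L. Caglio, T. Chen, E. Katsanos and M. S. Andersen. On the sequentially semiseparable structure of SDE-induced kernels and efficient algorithms for kernel-based estimation problems. arXiv:2610.05856.
16. D. Romeres, G. Prando, G. Pillonetto and A. Chiuso. On-line Bayesian system identification. *Proc. European Control Conference*, 2016.
17. A. Ruhe. Implementation aspects of band Lanczos algorithms for computation of eigenvalues of large sparse symmetric matrices. *Math. Comp.* 33, 1979.
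18. B. Vau and T.-B. Airimitoaie. Recursive identification with regularization and on-line hyperparameters estimation. arXiv:2401.00097.
19. E. Wachspress. *The ADI Model Problem*. Springer, 2013.
20. Y. Wang and M. Pilanci. Sketching the Krylov subspace: faster computation of the entire ridge regularization path. arXiv:2210.12212.
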